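\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Optimal rapid stabilization of the KdV--KdV system]{Optimal Overshoot and Local Finite-Time Stabilization for a Nonlinear Boussinesq System of KdV--KdV Type}
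\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{KdV--KdV system, rapid stabilization, overshoot, finite-time stabilization, Gramian}

\begin{abstract}
We consider the Boussinesq system of KdV--KdV type on an interval of noncritical length $L$, with one Neumann boundary control. For every $\omega\ge1$ we construct a linear feedback under which all solutions of the linearized system, and all sufficiently small solutions of the nonlinear system, satisfy
$\|U(t)\|_{L^2}\le C\omega^{-2}e^{2L(2\omega)^{1/3}}e^{-\omega t}\|U(0)\|_{L^2}$, with $C$ independent of $\omega$. As $\omega\to\infty$, no control improves this bound by more than a constant factor. We also construct a time-independent nonlinear feedback that brings every state of small norm $\eps$ exactly to rest in time $O(|\log\eps|^{-2})$. Both laws are the sum of a boundary damping and a continuous functional on $L^2$. The proofs rest on a representation of the energy space by entire functions of order at most $1/3$.
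\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting of the problem}
The KdV--KdV system is one of the models obtained by Bona, Chen and Saut \cite{BCS1,BCS2} for long surface waves travelling in both directions along a channel. With $\eta$ the height of the wave and $w$ a horizontal velocity, it reads
\begin{equation}\label{sys}
\begin{cases}
\eta_t+w_x+w_{xxx}+\nu(\eta w)_x=0,&\text{in }(0,L)\times(0,\infty),\\
w_t+\eta_x+\eta_{xxx}+\nu ww_x=0,&\text{in }(0,L)\times(0,\infty).
\end{cases}
\end{equation}
Throughout the paper $\nu\in\{0,1\}$: the full system is $\nu=1$ and its linearization is $\nu=0$. A single control $f$ enters through the boundary conditions
\begin{equation}\label{bc}
\begin{cases}
\eta(0,t)=\eta(L,t)=0,\quad\eta_x(0,t)=f(t),\\
w(0,t)=w(L,t)=0,\quad w_x(L,t)=0.
\end{cases}
\end{equation}
We write $U=(\eta,w)$, $X_0=[L^2(0,L)]^2$ and $X_1=[H^1_0(0,L)]^2$, and $\|\cdot\|$ is the norm of $X_0$. The critical lengths of Rosier \cite{Rosier} form the set
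\[
\NN=\Big\{\tfrac{2\pi}{\sqrt3}\sqrt{k^2+kl+l^2}:\ k,l\in\mathbb N^*\Big\}.
\]
Rapid stabilization asks, for each $\omega>0$, for a feedback such that
\begin{equation}\label{decay}
\|U(t)\|\le Me^{-\omega t}\|U(0)\|,\qquad t\ge0.
\end{equation}
The constant $M$ is called the \emph{overshoot}. It measures how much the wave may grow before it decays.

\medskip
\noindent\textit{\textbf{Stabilization Problem:} Does one control suffice to obtain \eqref{decay}, at any rate, for small solutions of the nonlinear system? What is the least overshoot at rate $\omega$? Can a feedback that does not depend on time stop the wave altogether?}

\subsection{Previous results}
Pazoto and Rosier \cite{PR} stabilized \eqref{sys} by means of several dissipative boundary conditions. Arbitrary rates were first reached by Capistrano--Filho and Gallego \cite{CG}, through backstepping and with two controls. For one control there are two results, of which the first is nonlinear but gives no freedom in the rate.

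\medskip
\noindent\textit{\textbf{Theorem A} (Capistrano--Filho, Pazoto and Rosier \cite[Theorem 1.2]{CPR}). Let $L\notin\NN$, $\nu=1$ and $\alpha>0$. Under homogeneous Dirichlet conditions, $\eta_x(0,t)=0$ and $w_x(L,t)=-\alpha\eta_x(L,t)$, small solutions of \eqref{sys} satisfy \eqref{decay} for some $M,\omega>0$.}

\medskip
A version with delayed damping, for $L<\sqrt3\pi$, is proved in \cite{CCGM}. The second result, which is our starting point, allows any rate but is linear. It relies on the Gramian method \cite{Komornik,Urquiza}.

\medskip
\noindent\textit{\textbf{Theorem B} (Capistrano--Filho, Cerpa and Gallego \cite[Theorem 1.1]{CCG}). Let $L\notin\NN$, $\nu=0$ and $\omega>0$. For a suitable feedback $f$, linear and continuous on $X_1$, and some $C>0$, the solutions of \eqref{sys}--\eqref{bc} satisfy $\|U(t)\|_{X_1}\le Ce^{-2\omega t}\|U(0)\|_{X_1}$.}

\medskip
In \cite{CCG} the state space is defined spectrally; see \cite[(2.4)]{CPR} for its identification with $X_1$. The constant $C$ is not estimated there, and the case $\nu=1$ is posed as an open problem \cite[Section 6]{CCG}.

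For the scalar KdV equation with a Neumann control, local rapid stabilization is due to Coron and L\"u \cite{CL}. Nguyen \cite{Nguyen} obtained it with Gramians, and reached zero in finite time with time-dependent laws, in the spirit of \cite{CN}. The growth of the overshoot is known as peaking \cite{SK}. For linear self-adjoint or skew-adjoint systems whose eigenvalues behave like $n^\alpha$, $\alpha>1$, Gagnon, Hayat, Marx, Xiang and Zhang \cite{GHMXZ} bound it by $Ce^{c\omega^{1/\alpha}}$, with an unspecified $c$. Optimal overshoots are studied in \cite{QW} in finite dimension and in \cite{HQW} for Schr\"odinger equations. We know of no earlier determination of the least overshoot, up to a constant factor, for an equation of KdV type.

\subsection{Main results and outline of the work}
Our feedback laws have the form
\begin{equation}\label{law}
f(t)=w_x(0,t)+F(U(t)),
\end{equation}
with $F$ continuous for the norm of $X_0$. The trace $w_x(0,t)$, which does not appear in Theorem B, is a damping of the kind used in \cite{PR,CPR} to produce Kato smoothing. Solutions of the closed loop are sought in
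\[
\cB_T=C([0,T];X_0)\cap L^2(0,T;X_1),
\]
and for them $f\in L^2(0,T)$. Set
\[
\Gamma(\omega)=\omega^{-2}\exp\big(2L(2\omega)^{1/3}\big).
\]

\begin{thm}\label{main1}
Let $L\notin\NN$. There are $C,\delta>0$, depending only on $L$, and for each $\omega\ge1$ a continuous linear map $F_\omega:X_0\to\R$, such that the system \eqref{sys}, \eqref{bc}, \eqref{law} with $F=F_\omega$ has the following properties.
\begin{enumerate}
\item[(i)] If $U_0\in X_0$ and $\nu\|U_0\|\le\delta e^{-8L(2\omega)^{1/3}}$, there is a unique global solution with $U(0)=U_0$, and
\[
\|U(t)\|\le C\,\Gamma(\omega)\,e^{-\omega t}\|U_0\|,\qquad t\ge0.
\]
\item[(ii)] There are $C_\omega,\delta_\omega>0$ such that $\|U(t)\|_{X_1}\le C_\omega e^{-\omega t}\|U_0\|_{X_1}$ whenever $U_0\in X_1$ and $\nu\|U_0\|_{X_1}\le\delta_\omega$.
\end{enumerate}
\end{thm}

The next theorem concerns all \emph{trajectories}, that is, all weak solutions in $C([0,\infty);X_0)$, with no assumption on the control (Definition \ref{traj}). Given a unit vector $U_*\in X_0$, we say that $M$ is \emph{achievable for $(U_*,\omega)$} if, for arbitrarily small $\eps>0$, some trajectory starting from $\eps U_*$ satisfies \eqref{decay}.

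\begin{thm}\label{main2}
\begin{enumerate}
\item[(i)] Let $L\notin\NN$. For every unit vector $U_*$ there are an integer $j\ge0$ and $c,\omega_1>0$ such that, for $\omega\ge\omega_1$, every $M$ achievable for $(U_*,\omega)$ satisfies
\[
M\ge c\,\omega^{-j}\,\Gamma(\omega).
\]
One can take $j=0$ for all $U_*$ outside a fixed closed hyperplane of $X_0$.
\item[(ii)] Let $L\in\NN$. There is a unit vector $U_*$ for which no $M$ is achievable, whatever $\omega>0$.
\end{enumerate}
\end{thm}

Thus, for $L\notin\NN$ and large $\omega$, the least overshoot lies between two constant multiples of $\Gamma(\omega)$. This holds for the linear system and for small solutions of the nonlinear one, and open-loop controls do no better in order than linear feedback. With a nonlinear $F$ one obtains more than any exponential rate.

\begin{thm}\label{main3}
Let $L\notin\NN$ and $\theta\in(1/2,1)$.
\begin{enumerate}
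\item[(i)] There are $C>0$, an open neighborhood $\Omega$ of $0$ in $X_0$, and a map $F:\Omega\to\R$, locally Lipschitz on $\Omega\setminus\{0\}$ and with $|F(U)|\le\sqrt2\|U\|^\theta$, with the following property. For each $U_0\in\Omega$ the system \eqref{sys}, \eqref{bc}, \eqref{law} has a unique global solution in $\Omega$ starting from $U_0$, and
\[
\sup_{t\ge0}\|U(t)\|\le\|U_0\|^\theta,\qquad U(t)=0\quad\text{for }t\ge C\big|\log\|U_0\|\big|^{-2}.
\]
\item[(ii)] Let $U_*$ be a unit vector and let $\eps>0$ be small enough. If a trajectory starts from $\eps U_*$, satisfies $\sup_t\|U(t)\|\le\eps^\theta$ and vanishes for $t\ge T$, then $T>L^3|\log\eps|^{-2}$.
\end{enumerate}
\end{thm}

In Section \ref{Sec2} the system is rewritten as two KdV equations in cascade. Section \ref{Sec3} identifies $X_0$ with a space of entire functions. This is an instance of the theory of de Branges \cite{dB}, and we prove what we need of it; the roots of the same cubic equation drive the frequency analysis of KdV in \cite{CKN}. In Section \ref{Sec4} we prove Theorem \ref{main1} by prescribing the characteristic function of the closed loop. Section \ref{Sec5} gives the lower bounds. Section \ref{Sec6} combines the Gramian with Korobov's idea of a parameter defined implicitly by the state \cite{Korobov} (see \cite{PCR} for related laws in Hilbert spaces). Section \ref{Sec7} contains remarks, and Appendix \ref{App} the estimates of the characteristic function.

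Unless another dependence is indicated, $c$ and $C$ are positive constants depending only on $L$.

\section{The cascade formulation}\label{Sec2}

\subsection{Abstract framework}
The combinations $w\pm\eta$ decouple the linear equations, as in \cite{BCS2}. After reflecting one of them, we set
\[
y_1(x)=\tfrac1{\sqrt2}(w-\eta)(L-x),\qquad y_2(x)=\tfrac1{\sqrt2}(w+\eta)(x).
\]
The map $U\mapsto y=(y_1,y_2)$ is an isometry of $X_0$ and of $X_1$. Define
\begin{gather*}
\cD=\{y\in[H^3(0,L)\cap H^1_0(0,L)]^2:\ y_2'(L)=y_1'(0)\},\\
\cA y=-y'-y''',\qquad Gy=y_1'(L),\qquad Hy=y_2'(0).
\end{gather*}
The condition in $\cD$ says that $w'(L)=0$. Moreover $\sqrt2\,Gy=\eta'(0)-w'(0)$ and $\sqrt2\,Hy=\eta'(0)+w'(0)$. Hence \eqref{sys}--\eqref{bc} becomes
\begin{equation}\label{casc}
y_t=\cA y+\nu N(y),\qquad Gy=g,\qquad\text{where }f=w_x(0,\cdot)+\sqrt2\,g,
\end{equation}
and $N(y)$ is the image of $-((\eta w)_x,ww_x)$ under the isometry. The law \eqref{law} reads $g=K(y)$ with $F(U)=\sqrt2K(y)$.

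We denote by $\ip\cdot\cdot$ the scalar product of $X_0$, extended \emph{bilinearly} to complex functions. The inequality $\|u\|_\infty^2\le\|u\|_{L^2}\|u'\|_{L^2}$ on $H^1_0$ and an integration by parts give
\begin{gather}
\|N(y)\|\le C\|y_x\|^2,\qquad|\ip{N(y)}\psi|\le C\|y\|^2\|\psi_x\|_\infty\quad(\psi\in\cD),\label{N1}\\
\|N(y)-N(\tilde y)\|_{L^1(0,T;X_0)}\le CT^{1/4}\big(\|y\|_{\cB_T}+\|\tilde y\|_{\cB_T}\big)\|y-\tilde y\|_{\cB_T}.\label{N2}
\end{gather}
The second bound in \eqref{N1} gives a meaning to $\ip{N(y)}\psi$ for $y\in X_0$.

Let $\rho y=((L-x)y_1,(2L-x)y_2)$ and $E(y)=\ip{\rho y}y$, so that $0\le E(y)\le2L\|y\|^2$. For $y,z\in\cD$, integration by parts yields
\begin{align}
\ip{\cA y}z+\ip y{\cA z}&=Gy\,Gz-Hy\,Hz,\label{green}\\
2\ip{\rho y}{\cA y}&=3\|y_x\|^2-\|y\|^2-2L(Hy)^2.\label{kato}
\end{align}

For $k\in X_0$ let $A_k$ be the restriction of $\cA$ to $\{y\in\cD:Gy=\ip ky\}$. By \eqref{green}, $A_k-\|k\|^2/2$ is dissipative. The map $\lambda-\cA:[H^3]^2\to X_0$ is onto with a kernel of dimension six, and $D(A_k)$ is defined by six conditions. So $\lambda-A_k$ is onto whenever it is injective, and $A_k$ generates a semigroup $S_k(t)$ of norm at most $e^{\|k\|^2t/2}$. We write $A=A_0$ and $S=S_0$. In the same way $-\cA|_{\ker H}$ is maximal dissipative. It is contained in $A^*$ by \eqref{green}, so it equals $A^*$.

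\subsection{Well-posedness}
The following lemma adapts the multiplier argument of \cite{Rosier}.

\begin{lemma}\label{wp}
Let $y_0\in X_0$, $g\in L^2(0,T)$ and $\cF\in L^1(0,T;X_0)$. There is a unique pair $y\in C([0,T];X_0)$, $h\in L^2(0,T)$ such that $y(0)=y_0$ and
\begin{equation}\label{weak}
\tfrac d{dt}\ip y\psi=-\ip y{\cA\psi}+g\,G\psi-h\,H\psi+\ip\cF\psi,\qquad\psi\in\cD.
\end{equation}
With $C_T$ nondecreasing in $T$, it satisfies
\begin{equation}\label{est}
\|y\|_{\cB_T}+\|h\|_{L^2}\le C_T\big(\|y_0\|+\|g\|_{L^2}+\|\cF\|_{L^1(0,T;X_0)}\big).
\end{equation}
It is a limit, in these norms, of classical solutions of $y_t=\cA y+\cF$, $Gy=g$, $Hy=h$. Finally, with $Z(y)=2L\|y\|^2-E(y)\ge0$,
\begin{align}
\tfrac d{dt}\|y\|^2&=g^2-h^2+2\ip y\cF,\label{energy}\\
\tfrac d{dt}Z(y)+3\|y_x\|^2&=2Lg^2+\|y\|^2+2\ip{(2L-\rho)y}\cF.\label{Z}
\end{align}
\end{lemma}

\begin{proof}
Take first $y_0\in D(A)$, $\cF\in C^1([0,T];X_0)$ and $g\in C^2$ with $g(0)=0$. Subtracting $g(t)\beta$, where $\beta\in\cD$ and $G\beta=1$, we obtain a solution in $C([0,T];\cD)\cap C^1([0,T];X_0)$. For it, \eqref{green} and \eqref{kato} give \eqref{weak}, \eqref{energy} and \eqref{Z}, and the last two give \eqref{est}. General data are reached by density. For uniqueness, take $\psi\in\ker H=D(A^*)$: the difference of two solutions is a weak solution of $y_t=Ay$ with zero datum, so it vanishes \cite{Ball}. Then \eqref{weak} determines $h$.
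\end{proof}

We call $h$ the \emph{output}; note that $f=(g+h)/\sqrt2$. By \eqref{est} and Gronwall's lemma, the problem with $g=\ip ky$ has at most one solution. This solution is
\begin{equation}\label{duh}
y(t)=S_k(t)y_0+\int_0^tS_k(t-t')\cF(t')\,dt',
\end{equation}
as one sees for regular data and then by density.

A \emph{solution} of \eqref{casc} is a function $y\in\cB_T$ satisfying \eqref{weak} with $\cF=\nu N(y)$.

\begin{lemma}\label{local}
Let $K$ be locally Lipschitz on an open set $O\subset X_0$, and let $y_0\in O$. Then \eqref{casc} with $g=K(y)$ has a unique maximal solution $y:[0,T^*)\to O$ starting from $y_0$. If $T^*<\infty$, $g\in L^2(0,T^*)$ and $y\in L^2(0,T^*;X_1)$, then $y$ extends to a solution on $[0,T^*]$ with $y(T^*)\notin O$.
\end{lemma}

\begin{proof}
By \eqref{est} and \eqref{N2}, the map sending $\tilde y$ to the solution with data $(y_0,K(\tilde y),\nu N(\tilde y))$ is a contraction of a small ball of $\cB_T$ centered at $S(\cdot)y_0$, for small $T$. Indeed, the feedback term carries a factor $T^{1/2}$ and the nonlinear term a factor $T^{1/4}$. The same estimates give uniqueness. Under the last assumptions $N(y)\in L^1(0,T^*;X_0)$, so Lemma \ref{wp} extends $y$ to $T^*$. Maximality excludes $y(T^*)\in O$.
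\end{proof}

For the lower bounds we use only test functions that do not see the control.

\begin{definition}\label{traj}
A trajectory is a function $y\in C([0,\infty);X_0)$ such that
\[
\tfrac d{dt}\ip y\psi=-\ip y{\cA\psi}+\nu\ip{N(y)}\psi\qquad\text{for all }\psi\in\cD_0:=\ker G\cap\ker H.
\]
\end{definition}

\section{Preliminaries}\label{Sec3}

We recall \cite[Lemma 3.5]{Rosier}: \emph{$L\in\NN$ if and only if, for some $s\in\C$, the equation $v'''+v'+sv=0$ has a nonzero solution with $v=v'=0$ at both $0$ and $L$.} From now on $L\notin\NN$, except in the proof of Theorem \ref{main2}(ii).

If $v'''+v'+sv=0$ and $v(0)=v(L)=v'(L)=0$, then $2\Re s\,\|v\|_{L^2}^2=-|v'(0)|^2$. Therefore
\begin{equation}\label{uc}
v'''+v'+sv=0,\quad v(0)=v(L)=v'(L)=0,\quad\Re s\ge0\qquad\Longrightarrow\qquad v=0.
\end{equation}
Applied to $y_1$ and then to $y_2$, this shows that $A$ has no imaginary eigenvalue. Its resolvent is compact, so it has no imaginary spectrum. A bounded semigroup with this property tends strongly to zero \cite{AB}. If $h_z$ denotes the output of $S(t)z$, it follows from \eqref{energy} that
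\begin{equation}\label{iso}
\|z\|^2=\int_0^\infty|h_z|^2dt.
\end{equation}

\subsection{Behavior of the characteristic function}
Let $\phi(x,s)$ solve $\phi'''+\phi'+s\phi=0$ with $\phi(0)=\phi'(0)=0$ and $\phi''(0)=1$. Set
\[
d(s)=\phi(L,-s),\qquad\chi(s)=d(s)^2.
\]
Differentiation shows that $m=(\phi')^2-\phi\phi''$ solves $m'''+m'-sm=0$ with the same initial values as $\phi$. Thus $m=\phi(\cdot,-s)$. The function $u=\phi'(L,s)\phi-\phi(L,s)\phi'$ therefore vanishes at $0$ and $L$, with $u'(L)=d(s)$ and $u'(0)=-d(-s)$. Consequently $\Phi(s)=(d(s)u,-d(-s)u)$ is an entire function with values in the complexification of $\cD$. It is real for real $s$, and
\begin{equation}\label{Phi}
\cA\Phi(s)=s\Phi(s),\qquad G\Phi(s)=\chi(s),\qquad H\Phi(s)=\chi(-s).
\end{equation}
The next proposition is proved in Appendix \ref{App}. Powers are taken with the principal branch.

\begin{prop}\label{chi}
The functions $\Phi$ and $\chi$ have order at most $1/3$, and
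\begin{equation}\label{asym}
\chi(s)=\frac{e^{2Ls^{1/3}}}{9s^{4/3}}\big(1+O(|s|^{-1/3})\big)\qquad\text{as }|s|\to\infty,\ |\arg s|\le\tfrac{3\pi}4.
\end{equation}
On $\{\Re s\ge0\}$ the function $\chi$ has no zero and $|\chi'(s)/\chi(s)|\le C(1+|s|)^{-2/3}$. For $a\ge0$ and $\tau\in\R$, the modulus $|\chi(a+i\tau)|$ is nondecreasing in $a$, and
\begin{equation}\label{ratio}
c\,\chi(a)\le|\chi(a+i\tau)|\le C\chi(a)\,|\chi(i\tau)|\exp\big(-\tfrac L2\min\{a,|\tau|\}^{1/3}\big).
\end{equation}
\end{prop}

In particular,
\begin{equation}\label{Gam}
c\,\Gamma(\omega)\le\omega^{-2/3}\chi(2\omega)\le C\,\Gamma(\omega),\qquad\omega\ge1.
\end{equation}

\subsection{A space of entire functions}
Let $\cP$ be the space of entire functions $p$ of order at most $1/3$ such that
\[
\|p\|_\cP^2=\frac1{2\pi}\int_\R\Big|\frac{p(i\tau)}{\chi(i\tau)}\Big|^2d\tau<\infty.
\]
It contains the polynomials, and $p\mapsto p(-\,\cdot)$ is an isometry of it.

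We write $\cH^2$ for the Hardy space of a half-plane and $\hat h(s)=\int_0^\infty e^{-st}h(t)\,dt$. For the standard facts on Hardy spaces and entire functions see \cite{Levin,PW}. A function holomorphic near $\{\Re s\ge0\}$, bounded by $Ce^{|s|^{1/2}}$ and square integrable on $i\R$ belongs to $\cH^2$: multiply it by $e^{-\eps(1+s)^{2/3}}$ and let $\eps\to0$. The same holds in any vertical half-plane. Since $|\chi(2\omega-s)|=|\chi(s)|$ on $\Re s=\omega$, we obtain, for $p\in\cP$ and $\omega\ge0$,
\begin{equation}\label{hardy}
\frac{p(s)}{\chi(s)}\in\cH^2(\Re s>0),\qquad\frac{p(s)}{\chi(2\omega-s)}\in\cH^2(\Re s<\omega).
\end{equation}

For real $\sigma>\omega$ put
\[
q_{\omega,\sigma}(s)=\frac{\chi(2\omega-s)\chi(2\omega-\sigma)-\chi(s)\chi(\sigma)}{2\omega-s-\sigma}.
\]
This function belongs to $\cP$ by \eqref{ratio}. On the line $s=\omega+i\tau$, Cauchy's formula and \eqref{hardy} give, for all $p\in\cP$,
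\begin{equation}\label{repro}
\frac1{2\pi}\int_\R\frac{p(s)\overline{q_{\omega,\sigma}(s)}}{|\chi(s)|^2}\,d\tau
=\frac1{2\pi}\int_\R\Big(\frac{\chi(\sigma)p(s)}{\chi(s)}-\frac{\chi(2\omega-\sigma)p(s)}{\chi(2\omega-s)}\Big)\frac{d\tau}{\sigma-s}=p(\sigma).
\end{equation}

To a state $z$ we attach the entire function
\[
p_z(s)=\ip z{\Phi(-s)}.
\]
Let $y=S_k(t)y_0$ have input $g=\ip ky$ and output $h$. Take $\psi=\Phi(-\sigma)$ in \eqref{weak} and apply the Laplace transform. For $\Re s>\|k\|^2/2$ and $\sigma\in\C$ we find
\begin{equation}\label{lap}
(s-\sigma)\,p_{\hat y(s)}(\sigma)=p_{y_0}(\sigma)+\hat g(s)\chi(-\sigma)-\hat h(s)\chi(\sigma).
\end{equation}
With $k=0$ and $\sigma=s$ this reads $\hat h_z=p_z/\chi$. Hence, for $\omega\ge0$,
\begin{equation}\label{wnorm}
|z|_\omega^2:=\int_0^\infty e^{-2\omega t}|h_z|^2dt=\frac1{2\pi}\int_\R\Big|\frac{p_z}\chi(\omega+i\tau)\Big|^2d\tau.
\end{equation}

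\begin{prop}\label{unit}
The map $z\mapsto p_z$ is unitary from the complexification of $X_0$ onto $\cP$. Real states correspond to functions that are real on $\R$.
\end{prop}

\begin{proof}
It is an isometry by \eqref{iso} and \eqref{wnorm}, so its range is a complete subspace of $\cP$. By \eqref{green} and \eqref{Phi}, $p_{\Phi(-\sigma)}=q_{0,\sigma}$. By \eqref{repro}, an element orthogonal to the range vanishes on $(0,\infty)$, and so is zero. Finally $p_{\bar z}(s)=\overline{p_z(\bar s)}$.
\end{proof}

Thus every real $q\in\cP$ can be written $q(s)=\ip k{\Phi(s)}$ for a unique $k\in X_0$, and $\|k\|=\|q\|_\cP$. By Proposition \ref{chi},
\[
|\chi'(a+i\tau)|\le C\chi(a)(1+|\tau|)^{-2/3}|\chi(i\tau)|,\qquad a\ge0,
\]
and $(1+|\tau|)^{-2/3}$ is square integrable. Integrating in $a$, we obtain vectors $\ell_\omega\in X_0$, with $\ell_0=0$, such that
\begin{equation}\label{ell}
\ip{\ell_\omega}{\Phi(s)}=\chi(s)-\chi(s+2\omega),\qquad\|\ell_\omega-\ell_{\omega'}\|\le C(\omega-\omega')\chi(2\omega)\quad(0\le\omega'\le\omega).
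\end{equation}

\section{Rapid stabilization: Control design}\label{Sec4}

It suffices to prove Theorem \ref{main1} for $\omega\ge\omega_0$, with $\omega_0=\omega_0(L)$ large. For $1\le\omega\le\omega_0$ one then uses the feedback built for $\omega_0$ and adjusts $C$ and $\delta$.

\subsection{The feedback law}
Let $b=\omega-\omega^{5/6}$ and define the entire function
\[
\chi_\omega(s)=(s+2\omega)\,\frac{\chi(s+2\omega)-\chi(b)}{s+2\omega-b}.
\]
By \eqref{asym}, $\chi(b)/\chi(\omega)\le Ce^{-c\omega^{1/6}}$. With the lower bound in \eqref{ratio} this gives, uniformly on $\Re s\ge-\omega$,
\begin{equation}\label{chiw}
\chi_\omega(s)=\chi(s+2\omega)\,\frac{s+2\omega}{s+2\omega-b}\,\big(1+O(e^{-c\omega^{1/6}})\big).
\end{equation}
In particular $|\chi_\omega(s)|\ge\frac12|\chi(s+2\omega)|$ there. The monotonicity of $|\chi|$ then yields
\begin{equation}\label{mult}
\Big|\frac{\chi(s)}{\chi_\omega(s)}\Big|\le2\quad(\Re s\ge0),\qquad\Big|\frac{\chi(-s)}{\chi_\omega(s)}\Big|\le2\quad(-\omega\le\Re s\le0).
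\end{equation}
With $\sigma=2\omega+i\tau$ we also have, by \eqref{ratio},
\[
|\chi_\omega(i\tau)-\chi(\sigma)|=\frac{|b\chi(\sigma)-\sigma\chi(b)|}{|\sigma-b|}\le C\chi(2\omega)\Big(\frac{\omega|\chi(i\tau)|}{|\omega+i\tau|}+1\Big).
\]
Together with \eqref{ell}, this shows that $\chi-\chi_\omega\in\cP$. We define $k_\omega\in X_0$ by
\begin{equation}\label{k}
\ip{k_\omega}{\Phi(s)}=\chi(s)-\chi_\omega(s),\qquad\text{so that}\quad\|k_\omega\|\le C\omega\chi(2\omega).
\end{equation}
The feedback is $g=\ip{k_\omega}y$, that is, $F_\omega(U)=\sqrt2\ip{k_\omega}y$.

\subsection{The linear estimate}

\begin{prop}\label{lin}
For $\omega\ge\omega_0$ and $t\ge0$, $\|S_{k_\omega}(t)\|\le C\Gamma(\omega)e^{-\omega t}$.
\end{prop}

\begin{proof}
Let $\|y_0\|=1$ and $y=S_{k_\omega}(t)y_0$, with input $g$ and output $h$. Write $p=p_{y_0}$, $q=\chi-\chi_\omega$ and
\[
\kappa(\tau)=\frac{p(i\tau)\chi_\omega(i\tau)}{|\chi(i\tau)|^2},\qquad J(s)=\frac1{2\pi}\int_\R\frac{\kappa(\tau)}{i\tau-s}\,d\tau\quad(\Re s\neq0).
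\]
By \eqref{chiw} and \eqref{ratio},
\begin{equation}\label{kappa}
|\kappa(\tau)|\le C\chi(2\omega)\Big|\frac p\chi(i\tau)\Big|\exp\big(-\tfrac L2\min\{2\omega,|\tau|\}^{1/3}\big).
\end{equation}
So $\kappa\in L^2(\R)$, and $J$ belongs to $\cH^2$ of each half-plane $\pm\Re s>0$. Its boundary values $J_\pm$ satisfy $J_--J_+=\kappa$.

\smallskip
\emph{Step 1: a formula for the output.} For large $\Re s$, Proposition \ref{unit} and \eqref{lap} give, with $\sigma=i\tau$,
\[
\hat g(s)=\ip{k_\omega}{\hat y(s)}=\frac1{2\pi}\int_\R\frac{p(\sigma)+\hat g(s)\chi(-\sigma)-\hat h(s)\chi(\sigma)}{s-\sigma}\,\frac{q(\sigma)}{\chi(\sigma)\chi(-\sigma)}\,d\tau.
\]
By \eqref{hardy} and Cauchy's formula, the three terms contribute $J(s)$, $\hat g(s)q(s)/\chi(s)$ and $0$, respectively. Hence $\hat g=\chi J/\chi_\omega$, and $g\in L^2(0,\infty)$ by \eqref{mult}.

By \eqref{energy}, $\|y(t)-S(t-T)y(T)\|\le\|g\|_{L^2(T,\infty)}$ for $t\ge T$. Since $S(t)\to0$ strongly, $y(t)\to0$. Using \eqref{energy} again, we get $h\in L^2(0,\infty)$ and
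\begin{equation}\label{tail}
\|y(t)\|^2\le\int_t^\infty h^2\,dt'.
\end{equation}
Taking $\sigma=s$ in \eqref{lap} and continuing analytically, we find on the imaginary axis
\[
\hat h(s)=\frac{p(s)}{\chi(s)}+\frac{\chi(-s)}{\chi_\omega(s)}J_+(s)=\frac{\chi(-s)}{\chi_\omega(s)}J_-(s).
\]
By \eqref{mult}, the function $Y(s)=\chi(-s)J(s)/\chi_\omega(s)$ is holomorphic for $-\omega\le\Re s<0$, with uniformly bounded $L^2$ norms on vertical lines. By the Paley--Wiener theorem for a strip, $e^{\omega t}h\in L^2$, and its Fourier transform is $Y(-\omega+i\,\cdot)$.

\smallskip
\emph{Step 2: the principal part.} Let $\alpha=\frac1{2\pi}\int_{|\tau|\le\omega}\kappa\,d\tau$. By \eqref{kappa} and the Cauchy--Schwarz inequality,
\[
|\alpha|+\int_{|\tau|\le\omega}|\tau\kappa|\,d\tau\le C\chi(2\omega),\qquad\|\kappa\|_{L^2(|\tau|>\omega)}\le Ce^{-c\omega^{1/3}}\chi(2\omega).
\]
On $\Re s=-\omega$ we have $|(i\tau-s)^{-1}+s^{-1}|\le|\tau|/(\omega|s|)$, and $s^{-1}$ has $L^2$ norm $(\pi/\omega)^{1/2}$. The Cauchy integral is a contraction from $L^2(\R)$ to $L^2$ of this line. Therefore
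\[
\|J+\alpha/s\|_{L^2(\Re s=-\omega)}\le C\omega^{-3/2}\chi(2\omega).
\]
Write $s=-\omega(1-iu)$, $u\in\R$. By \eqref{asym} and \eqref{chiw}, uniformly in $u$,
\[
\frac{\chi(-s)}{\chi_\omega(s)}=e^{-i\omega^{1/3}\vartheta(u)}\,e^{\frac{8i}3\arctan u}\,\frac{iu}{1+iu}+O(\omega^{-1/6}),\qquad\vartheta(u)=4L\Im(1+iu)^{1/3}.
\]
It follows that $e^{\omega t}h=h_1+h_2$, where $\|h_2\|_{L^2(\R)}\le C\omega^{-2/3}\chi(2\omega)$ and, in the $L^2$ sense,
\[
h_1(t)=\frac\alpha{2\pi}\int_\R e^{i(\omega tu-\omega^{1/3}\vartheta(u))}B(u)\,du,\qquad B(u)=\frac{iu}{1+u^2}\,e^{\frac{8i}3\arctan u}.
\]

\smallskip
\emph{Step 3: dispersion.} We have
\[
\vartheta''(u)=-\tfrac{8L}9(1+u^2)^{-5/6}\sin\big(\tfrac53\arctan u\big),\qquad\text{so}\quad|\vartheta''(u)|\ge c\min\{|u|,|u|^{-5/3}\}.
\]
Van der Corput's lemma \cite[Chapter VIII, \S1.2]{Stein} states that, if $\Theta$ is real and $|\Theta''|\ge\lambda>0$ on an interval $I$, then
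\[
\Big|\int_Ie^{i\Theta}B\Big|\le C\lambda^{-1/2}\Big(\sup_I|B|+\int_I|B'|\Big)
\]
with an absolute constant. On $I=\pm[R,2R]$ the last factor is at most $C\min\{R,R^{-1}\}$. So the integral over $I$ is at most $C\omega^{-1/6}\min\{R^{1/2},R^{-1/6}\}$, for every $t$. Summing over $R=2^n$, $n\in\mathbb Z$, we get $\|h_1\|_\infty\le C\omega^{-1/6}\chi(2\omega)$. Now \eqref{tail} gives
\[
e^{2\omega t}\|y(t)\|^2\le\int_t^\infty e^{-2\omega(t'-t)}|h_1+h_2|^2dt'\le\frac{\|h_1\|_\infty^2}\omega+2\|h_2\|_{L^2}^2\le C\omega^{-4/3}\chi(2\omega)^2,
\]
and \eqref{Gam} concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}
Write $k=k_\omega$, and let $M=C\Gamma(\omega)\ge1$ be the constant of Proposition \ref{lin}. By \eqref{k} and \eqref{asym}, $M+\|k\|\le Ce^{2L(2\omega)^{1/3}}$.

(i) The case $\nu=0$ is Proposition \ref{lin}. Let $\nu=1$ and $y_0\neq0$, and let $y$ be the maximal solution of Lemma \ref{local}. Suppose that $\|y(t)\|\le2Me^{-\omega t}\|y_0\|$ on $[0,T]$, which is true for small $T$. Then $\|y\|\le C\delta$ on $[0,T]$, so for small $\delta$, \eqref{Z} and \eqref{N1} give
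\[
\tfrac d{dt}Z(y)+2\|y_x\|^2\le(1+2L\|k\|^2)\|y\|^2.
\]
Multiply by $e^{\omega t}$, integrate, and use $0\le Z(y)\le2L\|y\|^2$. This yields
\[
\int_0^Te^{\omega t}\|y_x\|^2dt\le C(1+\|k\|^2)M^2\|y_0\|^2\le C\delta\|y_0\|.
\]
By \eqref{duh} and \eqref{N1}, $e^{\omega t}\|y(t)\|\le M(1+C\delta)\|y_0\|\le\frac32M\|y_0\|$ on $[0,T]$, if $\delta$ is small. By continuity these bounds hold on $[0,T^*)$, and Lemma \ref{local} with $O=X_0$ gives $T^*=\infty$.

(ii) In this part constants may depend on $\omega$. We have $[H^3_0]^2\subset D(A)\subset[H^3]^2$, while $[L^2,H^3_0]_{1/3}=H^1_0$ and $[L^2,H^3]_{1/3}=H^1$ \cite{LM}. Since $D(A)\subset X_1$ is dense in $[X_0,D(A)]_{1/3}$, this interpolation space is $X_1$.

As $D(A)$ is dense in $X_0$, there is $\beta\in\cD$ with $G\beta=1$ and $\ip k\beta=0$. The map $y\mapsto y+\ip ky\beta$ is an automorphism of $X_0$ and of $X_1$, and it sends $D(A)$ onto $D(A_k)$. Hence $[X_0,D(A_k)]_{1/3}=X_1$. Proposition \ref{lin} also holds in the graph norm of $A_k$, so $S_k$ is a strongly continuous semigroup on $X_1$, of norm at most $Ce^{-\omega t}$. This settles the case $\nu=0$.

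For $t\le1$, this bound and \eqref{est} give
\[
t\|S_k(t)z\|_{X_1}^2\le C\int_0^t\|S_k(t')z\|_{X_1}^2dt'\le C\|z\|^2.
\]
Thus $\|S_k(t)z\|_{X_1}\le C(1+t^{-1/2})e^{-\omega t}\|z\|$ for all $t>0$. The map $N:X_1\to X_0$ is quadratic and continuous, and
\[
\int_0^t\big(1+(t-t')^{-1/2}\big)e^{-\omega(t-t')}e^{-2\omega t'}dt'\le Ce^{-\omega t}.
\]
For small $\|y_0\|_{X_1}$, the right side of \eqref{duh} with $\cF=N(y)$ is therefore a contraction on a ball of radius $C\|y_0\|_{X_1}$ for the norm $\sup_te^{\omega t}\|y(t)\|_{X_1}$. By uniqueness its fixed point is the solution. \qed

\section{Optimality of the overshoot}\label{Sec5}

\subsection{Auxiliary lemmas}
For $j\ge0$ let $e_j\in X_0$ be the state with $p_{e_j}(s)=s^j$.

\begin{lemma}\label{dense}
The states $e_j$ span a dense subspace of $X_0$.
\end{lemma}

\begin{proof}
By Hadamard's theorem, $\chi(s)=\chi(0)\prod_n(1-s/s_n)$. The zeros are symmetric about $\R$, and by \eqref{asym} all but finitely many satisfy $|\Im s_n|\le|\Re s_n|$. For these, $|(1-i\tau/s_n)(1-i\tau/\bar s_n)|\ge1$. So, for large $R$, the partial product $\chi^R$ over $|s_n|\le R$ satisfies $|\chi^R|\le|\chi|$ on $i\R$. If $m\ge1$ is at most the multiplicity of $s_n$, the polynomials $\chi^R/(s-s_n)^m$ then converge to $\chi/(s-s_n)^m$ in $\cP$, by dominated convergence.

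Let $p\in\cP$ be orthogonal to all polynomials. For these $n$ and $m$ we obtain
\[
\int_\R\frac p\chi(i\tau)\,(-\bar s_n-i\tau)^{-m}d\tau=0.
\]
By Cauchy's formula, $p$ vanishes at the zeros of $\chi(-s)$, with multiplicity. Hence $p(s)/\chi(-s)$ is entire, of order at most $1/3$, and square integrable on $i\R$. It belongs to $\cH^2$ of both half-planes, so it is zero.
\end{proof}

\begin{lemma}\label{test}
Fix $j\ge0$. For large $\mu$ there are $z_\mu\in X_0$ such that $z_\mu\to e_j$ as $\mu\to\infty$ and $|z_\mu|_\mu\le C_j\,\mu^{j+1/2}/\chi(2\mu)$.
\end{lemma}

\begin{proof}
Let $T_j$ be the Taylor polynomial of $\chi$ at $0$ of degree $j$. Define the real entire function
\[
p^\mu(s)=s^j\Big(\frac{2\mu}\sigma\Big)^{j+1}\frac{\chi(\sigma)-T_j(\sigma)}{\chi(2\mu)},\qquad\sigma=2\mu-s.
\]
By \eqref{asym}, $T_j(\sigma)/\chi(\sigma)\to0$ uniformly on $\Re\sigma\ge\mu$ as $\mu\to\infty$. By the bound on $\chi'/\chi$, $\chi(2\mu-i\tau)/\chi(2\mu)\to1$. So $p^\mu(i\tau)\to(i\tau)^j$ for each $\tau$. By \eqref{ratio},
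\[
\Big|\frac{p^\mu}\chi(i\tau)\Big|\le
\begin{cases}
C|\tau|^je^{-L|\tau|^{1/3}/2},&|\tau|\le2\mu,\\
C(2\mu)^{j+1}e^{-L(2\mu)^{1/3}/2}\,|\tau|^{-1},&|\tau|\ge2\mu.
\end{cases}
\]
Hence $p^\mu\in\cP$ and $p^\mu\to s^j$ in $\cP$. Let $z_\mu$ be the corresponding state. On $\Re s=\mu$ we have $\sigma=\bar s$, so $|p^\mu/\chi|\le2(2\mu)^{j+1}/(|s|\chi(2\mu))$. The bound follows from \eqref{wnorm}.
\end{proof}

\begin{lemma}\label{lower}
Let $y_*\in X_0$ and $\ip{y_*}{e_j}\ne0$. There are $c,\omega_1>0$, depending on $L$, $y_*$ and $j$, such that for $\omega\ge\omega_1$ and $\eps>0$ every trajectory with $y(0)=\eps y_*$ satisfies
\begin{equation}\label{low}
c\,\eps\le\frac{\omega^j}{\Gamma(\omega)}\,\sup_{t\ge0}e^{\omega t}\|y(t)\|+\nu\,\omega\int_0^\infty\|y\|^2dt.
\end{equation}
\end{lemma}

\begin{proof}
Constants may depend on $j$. We may assume that $m=\sup_te^{\omega t}\|y(t)\|$ is finite. Put
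\[
\mu=\omega-\omega^{2/3},\qquad R=2\omega(2\omega-A)^{-1}=2\omega\int_0^\infty e^{-2\omega t}S(t)\,dt,\qquad\zeta=R^2z_\mu\in D(A^2).
\]
As $\omega\to\infty$ the contractions $R$ tend strongly to the identity, so $\zeta\to e_j$. The definition \eqref{wnorm} gives $|S(t)z|_\mu\le e^{\mu t}|z|_\mu$, hence $|Rz|_\mu\le2|z|_\mu$. Since $AR=2\omega(R-I)$, we obtain
\[
|\zeta|_\mu\le4|z_\mu|_\mu,\qquad|A\zeta|_\mu\le12\omega|z_\mu|_\mu,\qquad\|A\zeta\|\le C\omega.
\]
The output $h(t)=HS(t)\zeta$ is of class $C^1$, with $h'=h_{A\zeta}$. Integrating $(e^{-2\mu t}h^2)'$ gives $h(0)^2\le C\omega|z_\mu|_\mu^2$.

Next we remove the output by a boundary layer. Fix $\beta_0\in C_c^\infty([0,L))$, extended by zero, with $\beta_0(0)=0$ and $\beta_0'(0)=1$. Let $\beta(x)=(0,\omega^{-1/3}\beta_0(\omega^{1/3}x))$. Then $\beta\in\cD$, $G\beta=0$, $H\beta=1$, and
\[
\|\beta\|\le C\omega^{-1/2},\qquad\|\cA\beta\|\le C\omega^{1/2},\qquad\|\beta_x\|_\infty\le C.
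\]
The function $\psi(t)=S(t)\zeta-h(t)\beta$ lies in $C([0,\infty);\cD_0)\cap C^1([0,\infty);X_0)$. Since $\|S(t)\zeta\|_{H^3}\le C\omega$, it satisfies $\|\psi_x\|_\infty\le C\omega$. Moreover $\psi(0)\to e_j$, because $\|h(0)\beta\|\le C|z_\mu|_\mu\to0$. By Definition \ref{traj}, the product rule, and $y(t)\to0$,
\[
-\eps\ip{y_*}{\psi(0)}=\int_0^\infty\ip y{h\,\cA\beta-h'\beta}\,dt+\nu\int_0^\infty\ip{N(y)}\psi\,dt.
\]
For large $\omega$ the left side has modulus at least $c\eps$. By \eqref{N1}, the last integral is bounded by $C\omega\int\|y\|^2$. The first is bounded by
\[
Cm\int_0^\infty e^{-\omega t}\big(\omega^{1/2}|h|+\omega^{-1/2}|h'|\big)dt\le\frac{Cm\,\omega^{1/2}|z_\mu|_\mu}{(\omega-\mu)^{1/2}}\le\frac{Cm\,\omega^{j+2/3}}{\chi(2\mu)}.
\]
Finally $\omega^{1/3}-\mu^{1/3}$ is bounded, so $\chi(2\mu)\ge c\chi(2\omega)$. Now \eqref{Gam} gives \eqref{low}.
\end{proof}

\subsection{Proof of Theorem \ref{main2}}
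(i) Let $y_*$ correspond to $U_*$. By Lemma \ref{dense}, $\ip{y_*}{e_j}\ne0$ for some $j$, and $j=0$ works outside the hyperplane $e_0^\perp$. If $M$ is achievable, \eqref{low} gives $c\eps\le\omega^jM\eps/\Gamma(\omega)+M^2\eps^2/2$ for arbitrarily small $\eps$. Divide by $\eps$ and let $\eps\to0$.

(ii) For $L\in\NN$, Rosier's lemma provides a nonzero complex $\psi=(v,0)$ with real and imaginary parts in $\cD_0$ and $\cA\psi=s\psi$. By \eqref{green}, $\Re s=0$. Along a trajectory, $\frac d{dt}(e^{st}\ip y\psi)=\nu e^{st}\ip{N(y)}\psi$. If \eqref{decay} holds, \eqref{N1} gives
\[
|\ip{y(0)}\psi|\le C\|\psi_x\|_\infty M^2\omega^{-1}\|y(0)\|^2.
\]
This fails for $y(0)=\eps y_*$ when $\ip{y_*}\psi\ne0$ and $\eps$ is small. \qed

\section{Finite-time stabilization}\label{Sec6}

\subsection{Gramian method}
For $\omega>0$ define the symmetric operator $Q_\omega$ on $X_0$ by $\ip{Q_\omega z}z=|z|_\omega^2$. This is the Gramian of the damped semigroup $S$, whereas \cite{CCG} uses that of the conservative group. By \eqref{iso}, $0\le Q_\omega\le I$, and $\omega\mapsto Q_\omega$ is smooth in operator norm.

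Identity \eqref{ric} below is the analogue of the parametric Riccati equation of finite-dimensional control \cite{ZDL}.

\begin{prop}\label{gram}
The operator $Q_\omega$ is invertible, and $P_\omega=Q_\omega^{-1}$ satisfies $\|P_\omega\|\le C\chi(2\omega)^2$. With $V_\omega(y)=\ip{P_\omega y}y$,
\begin{gather}
0\le\partial_\omega V_\omega(y)\le\omega^{-1}\log\|P_\omega\|\;V_\omega(y),\qquad y\in X_0,\label{dV}\\
2\ip{P_\omega y}{\cA y}=(Gy-\ip{\ell_\omega}y)^2-(Hy)^2-2\omega V_\omega(y),\qquad y\in\cD.\label{ric}
\end{gather}
\end{prop}

\begin{proof}
By \eqref{hardy}, the $L^2$ norm of $p_z(s)/\chi(2\omega-s)$ on $i\R$ is at most its norm on $\Re s=\omega$. With \eqref{ratio} and \eqref{wnorm}, this gives $\|z\|\le C\chi(2\omega)|z|_\omega$, which is the first claim.

For $z=P_\omega y\neq0$ we have $V_\omega(y)=|z|_\omega^2$ and $\partial_\omega V_\omega(y)=\int_0^\infty2te^{-2\omega t}h_z^2\,dt$. Jensen's inequality for the probability measure $|z|_\omega^{-2}e^{-2\omega t}h_z^2\,dt$ gives
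\[
\exp\big(\omega\,\partial_\omega V_\omega(y)/V_\omega(y)\big)\le\|z\|^2/|z|_\omega^2\le\|P_\omega\|,
\]
which proves \eqref{dV}.

By \eqref{repro} and \eqref{wnorm}, the state corresponding to $q_{\omega,\sigma}$ is $P_\omega\Phi(-\sigma)$. After analytic continuation and a change of signs, this reads
\[
(s+\sigma+2\omega)\ip{P_\omega\Phi(s)}{\Phi(\sigma)}=\chi(s+2\omega)\chi(\sigma+2\omega)-\chi(-s)\chi(-\sigma).
\]
By \eqref{Phi} and \eqref{ell}, identity \eqref{ric} therefore holds on the span of $\{\Phi(s):s\in\R\}$.

It remains to see that this span is dense in $\cD$. Since $A$ is invertible, $y\mapsto(\cA y,Gy)$ is an isomorphism from $\cD$ onto $X_0\times\R$. So every continuous functional on $\cD$ has the form $\ip z{\cA y}+aGy$. If it vanishes on the span, then $sp_z(-s)+a\chi(s)\equiv0$. Taking $s=0$ gives $a=0$, and then $z=0$.
\end{proof}

To absorb the nonlinear term we use
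\[
W_\omega(y)=V_\omega(y)-\tfrac1{4L}E(y),\qquad\tfrac12\|y\|^2\le\tfrac12V_\omega(y)\le W_\omega(y)\le V_\omega(y).
\]
By \eqref{ric}, \eqref{kato} and the approximation in Lemma \ref{wp}, $W_\omega(y(t))$ is absolutely continuous along any solution of \eqref{casc}. Its derivative is
\begin{equation}\label{D}
\begin{split}
D(\omega,t)={}&(g-\ip{\ell_\omega}y)^2-\tfrac12h^2-2\omega V_\omega(y)-\tfrac1{4L}\big(3\|y_x\|^2-\|y\|^2\big)\\
&+2\nu\ip{P_\omega y-\tfrac1{4L}\rho y}{N(y)}.
\end{split}
\end{equation}

\begin{lemma}\label{lyap}
There is $\delta_1=\delta_1(L)>0$ such that, if $\omega\ge L$, $y(t)\in X_1$ and $\|P_\omega\|W_\omega(y(t))\le\delta_1$, then
\[
D(\omega,t)\le(g-\ip{\ell_\omega}y)^2-2\omega W_\omega(y)-\tfrac1{4L}\|y_x\|^2.
\]
\end{lemma}

\begin{proof}
We have $\|y\|^2=2\ip{\rho y}{y_x}\le2LE(y)+\|y_x\|^2$. Since $\omega\ge L$, the third and fourth terms of \eqref{D} add up to at most $-2\omega W_\omega(y)-\frac1{2L}\|y_x\|^2$. Also $\|y\|^2\le\|P_\omega y\|^2\le2\|P_\omega\|W_\omega(y)$. So the last term is at most $C\delta_1^{1/2}\|y_x\|^2$, by \eqref{N1}.
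\end{proof}

\subsection{Proof of Theorem \ref{main3}}
\emph{Step 1: the feedback.} Define $\gamma>3L$ by $\theta=(\gamma-3L)/(\gamma+3L)$. Since $2^{4/3}<3$, Proposition \ref{gram} and \eqref{ell} allow us to fix $\omega_*\ge\max\{1,L\}$ such that, for $\omega\ge\omega_*$,
\begin{equation}\label{star}
\|P_\omega\|^{1/2}+\sqrt2\,(1+\|\ell_\omega\|)\le e^{3L\omega^{1/3}},\qquad e^{-2(\gamma-3L)\omega^{1/3}}\le\delta_1.
\end{equation}
Set
\[
\Psi(\omega,y)=e^{2\gamma\omega^{1/3}}W_\omega(y),\qquad\Omega=\{y\in X_0:\Psi(\omega_*,y)<1\}.
\]
The smallness condition of Lemma \ref{lyap} holds whenever $\omega\ge\omega_*$ and $\Psi(\omega,y)\le1$.

For $y\ne0$, \eqref{dV} gives $\partial_\omega\Psi>0$ and $\Psi\to\infty$ as $\omega\to\infty$. So for $y\in\Omega\setminus\{0\}$ the equation $\Psi(\omega,y)=1$ has a unique root $\Lambda(y)>\omega_*$, and $\Lambda$ is of class $C^1$. At $\omega=\Lambda(y)$, \eqref{dV} and \eqref{star} give
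\begin{equation}\label{size}
e^{-(\gamma+3L)\omega^{1/3}}\le\|y\|\le\sqrt2\,e^{-\gamma\omega^{1/3}},\qquad\partial_\omega\Psi\le\big(12L+\tfrac23\gamma\big)\omega^{-2/3}.
\end{equation}
In particular $\|y\|<1$ on $\Omega$, and $\Lambda(y)\to\infty$ as $y\to0$. Define
\[
K(y)=\ip{\ell_{\Lambda(y)}}y,\qquad K(0)=0,\qquad F(U)=\sqrt2K(y).
\]
By \eqref{ell}, $K$ is locally Lipschitz on $\Omega\setminus\{0\}$. By \eqref{star} and \eqref{size},
\[
|K(y)|\le e^{-(\gamma-3L)\Lambda(y)^{1/3}}\le\|y\|^\theta.
\]

\emph{Step 2: growth of the rate.} Let $y$ solve the closed loop on a compact interval, with values in $\Omega\setminus\{0\}$. Then $\lambda(t)=\Lambda(y(t))$ is continuous. For $\omega$ in its range, $\partial_\omega\Psi(\omega,y(t))$ is continuous and bounded away from zero. By \eqref{D}, both $|D(\omega,t)|$ and the Lipschitz constant of $D(\cdot,t)$ are bounded by a multiple of the integrable function $1+h^2+\|y_x\|^2$. Since $\Psi(\lambda(t),y(t))=1$,
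\[
\Psi(\lambda(t_2),y(t_2))-\Psi(\lambda(t_1),y(t_2))=-e^{2\gamma\lambda(t_1)^{1/3}}\int_{t_1}^{t_2}D(\lambda(t_1),t)\,dt.
\]
It follows that $\lambda$ is absolutely continuous and that, almost everywhere,
\[
\lambda'\,\partial_\omega\Psi(\lambda,y)=-e^{2\gamma\lambda^{1/3}}D(\lambda(t),t)\ge2\lambda.
\]
The inequality is Lemma \ref{lyap}, because $g=\ip{\ell_\lambda}y$. With \eqref{size} we obtain
\begin{equation}\label{blow}
\frac d{dt}\lambda^{-2/3}\le-\frac2{18L+\gamma}.
\end{equation}

\emph{Step 3: extinction.} Let $y_0\in\Omega\setminus\{0\}$, and let $y$ be the maximal solution of Lemma \ref{local} in $O=\Omega\setminus\{0\}$. By \eqref{blow} and \eqref{size}, $\lambda$ increases and
\[
T^*\le\frac{18L+\gamma}2\,\lambda(0)^{-2/3}\le\frac{(18L+\gamma)(\gamma+3L)^2}{2\big|\log\|y_0\|\big|^2},\qquad\|y(t)\|\le\sqrt2\,e^{-\gamma\lambda(0)^{1/3}}\le\|y_0\|^\theta.
\]
The input $g$ is bounded, so Lemma \ref{lyap} with $\omega=\omega_*$ gives $y\in L^2(0,T^*;X_1)$. By Lemma \ref{local}, $y(T^*)$ exists and is not in $O$. On the other hand $\Psi(\lambda(0),y(T^*))\le1$, so $y(T^*)\in\Omega$. Hence $y(T^*)=0$, and the extension of $y$ by zero is a global solution.

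No solution can leave $0$. Otherwise there would be $t_1<t_2$ with $y(t_1)=0$ and $y\ne0$ on $(t_1,t_2]$. There $\lambda$ would be increasing and would tend to $+\infty$ as $t\downarrow t_1$, which is impossible. This gives uniqueness, also for $y_0=0$, and proves (i).

\emph{Step 4: proof of (ii).} Suppose that $T\le L^3|\log\eps|^{-2}$, and choose $\omega$ by $L(2\omega)^{1/3}=|\log\eps|$. Then $\Gamma(\omega)=\omega^{-2}\eps^{-2}$ and $\omega T\le\frac12|\log\eps|$. Hence $\sup_te^{\omega t}\|y(t)\|\le\eps^{\theta-1/2}\le1$. Lemmas \ref{dense} and \ref{lower} give
\[
c\,\eps\le\omega^{j+2}\eps^2+\tfrac12|\log\eps|\,\eps^{2\theta}.
\]
Since $2\theta>1$ and $\omega=|\log\eps|^3/(2L^3)$, this is false for small $\eps$. \qed

\section{Further comments}\label{Sec7}

\begin{itemize}
\item Theorem \ref{main2} also applies to the feedback of \cite{CCG}. Choosing $U_*\in X_1$ outside the exceptional hyperplane, one sees that the constant in Theorem B is at least $c\,\Gamma(2\omega)$ for large $\omega$. We have not estimated from above the constant $C_\omega$ of Theorem \ref{main1}(ii).

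\item The Gramian feedback $\ell_\omega$ corresponds to the characteristic function $\chi(s+2\omega)$. We modified this function in Section \ref{Sec4} because the phase $\vartheta$ has an inflection point at $u=0$. The modification makes the amplitude $B$ vanish there, and this is what allows the upper bound to reach the exact power of $\omega$.

\item For $\nu=1$ the stabilization results are local, and we do not claim that the radius in Theorem \ref{main1}(i) is optimal. We also do not know whether the ratio of the least overshoot to $\Gamma(\omega)$ has a limit.

\item At a critical length, Theorem \ref{main2}(ii) excludes estimates that are linear in $\|U(0)\|$. It does not exclude weaker forms of stabilization of the nonlinear system.
\end{itemize}

\appendix
\section{Proof of Proposition \ref{chi}}\label{App}

For large $|s|$ the roots $r$ of $r^3+r=s$ are simple and lie within $O(|s|^{-1/3})$ of the three cube roots of $s$. Moreover
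\[
\phi(x,-s)=\sum_r\frac{e^{rx}}{3r^2+1}.
\]
Hence $\|\Phi(s)\|_{H^3}+|\chi(s)|\le Ce^{C|s|^{1/3}}$. If $|\arg s|\le3\pi/4$, the principal cube root has argument at most $\pi/4$ in modulus, and the other two have argument at least $5\pi/12$ in modulus. Their contributions are exponentially smaller, so
\[
d(s)=\frac{e^{Ls^{1/3}}}{3s^{2/3}}\big(1+O(|s|^{-1/3})\big).
\]
This proves \eqref{asym}.

If $d(s)=0$, then $v(x)=\phi(L-x,-s)$ is a nonzero solution of $v'''+v'+sv=0$ with $v(0)=v(L)=v'(L)=0$. By \eqref{uc}, $\Re s<0$. In Hadamard's product $\chi(s)=\chi(0)\prod(1-s/s_n)$, the modulus of each factor at $a+i\tau$ is therefore increasing in $a\ge0$. This gives the monotonicity.

For large $|s|$ with $\Re s\ge0$, the disc of center $s$ and radius $|s|/2$ lies in the sector of \eqref{asym}. On it $\log\chi=O(|s|^{1/3})$, and Cauchy's inequality gives the bound on $\chi'/\chi$.

Write $\asymp$ for equality up to factors bounded above and below in terms of $L$. By \eqref{asym} and the absence of zeros,
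\begin{equation}\label{two}
|\chi(s)|\asymp(1+|s|)^{-4/3}e^{2L\Re s^{1/3}},\qquad\Re s\ge0.
\end{equation}
Let $s=a+i\tau$ and $s^{1/3}=\xi+i\xi'$. Then $|\xi'|\le\xi/\sqrt3$, so $|s|\asymp\xi^3$. Also $a=\xi^3-3\xi(\xi')^2\le\xi^3$. Thus $|\chi(s)|\asymp\chi(\xi^3)\ge\chi(a)$, which is the lower bound in \eqref{ratio}.

For the upper bound let $m=\min\{a,|\tau|\}$. By the mean value inequality, $|s^{1/3}-a^{1/3}|\le\frac13m^{1/3}$ if $|\tau|\le a$, and $|s^{1/3}-(i\tau)^{1/3}|\le\frac13m^{1/3}$ if $a\le|\tau|$. Since $\Re(i\tau)^{1/3}=\frac{\sqrt3}2|\tau|^{1/3}$ and $\frac{\sqrt3}2-\frac13>\frac12$, in both cases
\[
\Re s^{1/3}\le a^{1/3}+\Re(i\tau)^{1/3}-\tfrac12m^{1/3}.
\]
Moreover $(1+a)(1+|\tau|)\le(1+m)(1+|s|)$. By \eqref{two},
\[
\frac{|\chi(a+i\tau)|}{\chi(a)|\chi(i\tau)|}\le C(1+m)^{4/3}e^{-Lm^{1/3}}\le Ce^{-Lm^{1/3}/2},
\]
which completes the proof. \qed

\end{document}
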